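# Exact Range of Classifier-Free Guidance and the Limits of Schedule Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) combines the scores of a conditional law $p$ and a reference law $q$ with a weight $\omega\ge1$. Jiang and Ma represented its deterministic output by a path integral, but that integral runs along trajectories that are not known explicitly. We determine exactly which output laws can occur. Suppose that $dp/dq$ is bounded, and run the standard sampler with exact scores in a lossless latent space. As the latent space varies, the total-variation closure of the output laws is precisely the set of probability measures $r\le p^\omega q^{1-\omega}$, where the product is not normalized. Thus this inequality is the only constraint that $p$ and $q$ impose on CFG. On a finite data space, one latent space can make CFG fill the outcomes up to these bounds in an arbitrary fixed order, uniformly over prompts and bounded guidance strengths. Time-dependent schedules inherit the range of every constant strength that they pass through, so they cannot improve a worst-case guarantee. The proof embeds Hamiltonian Monte Carlo in the ordinary isotropic probability flow ODE.

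## 1 Introduction

Diffusion models generate samples by following the score of progressively less noisy data [1, 2], often in the latent space of an autoencoder [3]. Conditional generation usually relies on classifier-free guidance (CFG) [4], which replaces the conditional score by
$$
\omega\nabla\log p_t+(1-\omega)\nabla\log q_t .
$$
This is the score of $p_t^\omega q_t^{1-\omega}$, yet CFG generally does not sample the normalized product [5, 6].

Jiang and Ma [7] identified the discrepancy for deterministic sampling. The output density is the product density times the exponential of a path integral, and for $\omega\ge1$ the exponent is nonpositive. They used this representation to design a guidance schedule. The integral, however, depends on the guided trajectories, and hence on how the data sit in Euclidean space. This leaves a basic question: *what do $p$, $q$ and $\omega$ themselves determine about the output?*

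The sign of the exponent gives one constraint: the output is bounded by the unnormalized product. One might expect many more, since the scores solve the heat equation and there is only one scalar parameter. For example, guidance should seemingly have little effect when $p$ and $q$ are almost indistinguishable. We prove that there is no further constraint. Our contributions are:

1. **Theory: the exact range of CFG.** Up to closure in total variation, the laws sampled by constant CFG in lossless latent spaces are exactly the probability measures below $p^\omega q^{1-\omega}$ (Theorem 4.2). On a finite data space, a single latent space can impose a fixed ranking of the outcomes on all prompts at once (Theorem 4.1).

2. **Schedule: a limit on schedule design.** The range of a time-dependent schedule contains the range of each constant strength that it passes through (Theorem 4.3). For hard conditioning and schedules that weaken during sampling, we determine the range exactly. It depends only on the peak strength.

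3. **Construction: Markov chains inside a deterministic sampler.** We show that isotropic diffusion in a larger space reproduces arbitrary matrix-valued noise schedules. Such schedules make the guided ODE perform Hamiltonian Monte Carlo. Only the data geometry is chosen, and the sampler is unchanged.

## 2 Preliminaries

### 2.1 Diffusion Models and Guidance

Let $p,q$ be compactly supported probability measures on $\mathbb R^n$. Write $\gamma_t=\mathcal N(0,tI)$, $p_t=p*\gamma_t$ and $q_t=q*\gamma_t$. The *standard sampler* solves
$$
\dot X_t=-\tfrac12\big(\omega(t)\nabla\log p_t+(1-\omega(t))\nabla\log q_t\big)(X_t)
\tag{1}
$$
from $t=\infty$ to $t=0$. The variance-preserving sampler is the same process after rescaling space and time.

To specify the initialization, set $s=t^{-1/2}$ and $Y_s=sX_t$. Then
$$
\frac{dY_s}{ds}=\omega\, m^p_s(Y_s)+(1-\omega)\,m^q_s(Y_s),\qquad Y_0\sim\mathcal N(0,I),
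\tag{2}
$$
where $m^p_s(y)$ is the mean of the probability measure proportional to $e^{s\langle x,y\rangle-s^2|x|^2/2}p(dx)$. These means are bounded and smooth up to $s=0$. DDIM [2] is Euler's method for (2). We write $\hat r_t$ for the law of $X_t$.

### 2.2 Admissible Schedules

We assume that $\ell=dp/dq$ exists and is at most some $\Lambda<\infty$. This holds whenever $p$ is obtained from $q$ by conditioning on an event of positive probability.

A schedule $\omega:(0,\infty)\to[1,\infty)$ is *admissible* if it is right-continuous, has bounded variation, and satisfies one of the following:

- $\omega$ is nondecreasing in $t$, which includes constant guidance;
- $\ell\ge1/\Lambda$.

For admissible schedules, $X_0=\lim_{t\to0}X_t$ exists almost surely (Lemma A.1).

### 2.3 Path-Integral Representation

Let $L_t=\log(p_t/q_t)$. For constant $\omega$, the formula of Jiang and Ma [7, Theorem 4.2] reads
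$$
\hat r_t(X_t)=\big(p_t^\omega q_t^{1-\omega}\big)(X_t)\,
\exp\Big(-\tfrac12\omega(\omega-1)\int_t^\infty|\nabla L_\tau(X_\tau)|^2\,d\tau\Big).
\tag{3}
$$
Their normalizing constant equals one under the initialization in (2).

## 3 Related Work

### 3.1 Theoretical Understanding of CFG

Bradley and Nakkiran [5] gave solvable examples in which CFG misses the product distribution. Chidambaram et al. [6] showed in one dimension that guidance responds to geometry that is absent from the clean classifier. Later analyses treat high-dimensional Gaussian models [8, 9] and give closed forms for particular mixtures [10].

For general data, the closest work is [7], from which the upper inclusion in our main theorem follows. Our contribution is the converse. For the stochastic sampler, Azangulov et al. [11] proved martingale identities and support recovery, and Metzer et al. [12] compared CFG with the optimal alignment frontier.

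### 3.2 Guidance Schedule Design

Schedules have been obtained by restricting guidance to an interval [13], by balancing the terms of the path integral [7], and by optimizing a sampling objective [11, 14]. Theorem 4.3 shows that a guarantee of improvement over constant guidance must use information about the geometry.

### 3.3 Correctors and Anisotropic Diffusion

Markov chain correctors [15] and weighted particles [16] approach product distributions by changing the sampler. Momentum variables [17] and matrix-valued noise schedules [18] change the forward process. We use such devices only as intermediate steps, and then absorb them into the data.

Two further ideas come from elsewhere. One is Hamiltonian Monte Carlo [19]. The other is that many small equilibrations can approximate a reversible exchange, as in a heat exchanger; see [20] for a mathematical version.

## 4 Range of Classifier-Free Guidance

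We first define the range (Section 4.1) and construct its extreme points on finite spaces (Section 4.2). We then state the general characterization (Section 4.3) and treat time-dependent guidance (Section 4.4).

### 4.1 Problem Formulation

Let $p\le\Lambda q$ be probability measures on a data space, which may be $\mathbb R^d$ or a finite set. A *lossless latent space* consists of two maps:

- a possibly randomized encoder into a bounded subset of some $\mathbb R^n$;
- a measurable decoder that recovers every encoded point with probability one.

Encode $p$ and $q$ with the same encoder, run (1) with the exact latent scores, and decode $X_0$. Let $\hat r$ be the resulting law. The *range* $\mathcal R_\omega(p,q)$ is the total-variation closure of all laws obtained in this way.

On $\{1,\dots,K\}$ this has a direct interpretation without an autoencoder. The two data laws are mixtures $\sum_ip_i\mu_i$ and $\sum_iq_i\mu_i$ of the same disjoint modes, and $\hat r_i$ is the probability that CFG ends in mode $i$.

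For a constant $\omega$, write $p^\omega q^{1-\omega}=\ell^\omega q$. Its total mass $Z$ is at least one by Jensen's inequality. Define
$$
\mathcal C_\omega(p,q)=\{\,r\text{ a probability measure}:\ r\le p^\omega q^{1-\omega}\,\}.
$$

### 4.2 One Latent Space for All Prompts

On $\{1,\dots,K\}$, call $z_i=p_i^\omega q_i^{1-\omega}$ the *capacity* of outcome $i$. Pouring a unit of mass into the outcomes in order gives the law
$$
\operatorname{fill}_i(p,q,\omega)=\min\Big\{z_i,\ \Big(1-\sum_{k<i}z_k\Big)_+\Big\}.
$$

**Theorem 4.1 (Ordered filling).** *Let $\varepsilon>0$. Let $\Theta$ be a compact set of triples $(p,q,\omega)$, where $p,q$ are probability vectors on $\{1,\dots,K\}$, every $q_i>0$, and $\omega\ge1$ is constant. There are a dimension $n$ and disjoint finite sets $S_1,\dots,S_K\subset\mathbb R^n$ such that, when $i$ is encoded as a uniform point of $S_i$,*
$$
\|\hat r-\operatorname{fill}(p,q,\omega)\|_1\le\varepsilon\qquad\text{for every }(p,q,\omega)\in\Theta .
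$$

*Proof.* See Appendices A.2–A.5. ∎

For a fixed $q$, the set $\Theta$ can contain every conditional law $p$ and every $\omega$ in a bounded interval. The ranking is therefore a property of the latent space and is unrelated to the prompt. At $\omega=1$ it is invisible, since $\hat r=p$. At $\omega>1$ the capacities exceed one in total, and the lowest-ranked mass disappears.

### 4.3 Exact Range under Constant Guidance

**Theorem 4.2 (Range of deterministic CFG).** *For all probability measures $p\le\Lambda q$ and every constant $\omega\ge1$,*
$$
\boxed{\ \mathcal R_\omega(p,q)=\mathcal C_\omega(p,q).\ }
$$

*Proof.* See Appendix A.6. ∎

The theorem has three immediate consequences.

First, it gives the sharp bounds on the probability of any event $S$. The possible values of $\hat r(S)$ are dense in the interval
$$
\Big[\Big(1-\int_{S^c}\ell^\omega dq\Big)_+,\ \ \min\Big\{1,\int_S\ell^\omega dq\Big\}\Big].
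\tag{4}
$$
The best and worst expectations of any bounded reward likewise solve a linear program over $\mathcal C_\omega$.

Second, it settles the accuracy of the product heuristic. The normalized product $\tilde r=\ell^\omega q/Z$ belongs to the range. If $q$ has no atoms, then
$$
\sup_{r\in\mathcal R_\omega(p,q)}\operatorname{TV}(r,\tilde r)=1-1/Z .
$$
Indeed, $r\le Z\tilde r$ gives the upper bound, and conditioning $\tilde r$ on a set of mass $1/Z$ attains it.

Third, suppose that $p$ is $q$ conditioned on a set of probability $\pi$. Then the range is $\{r\le\pi^{1-\omega}p\}$. These are exactly the outputs of rejection sampling from $p$ with acceptance rate $\pi^{\omega-1}$ and an arbitrary acceptance rule.

### 4.4 Time-Dependent Guidance

**Theorem 4.3 (Range of a schedule).** *Let the data space be finite and let $\omega(\cdot)$ be admissible.*

1. *At every continuity point $T$ of the schedule, $\mathcal C_{\omega(T)}(p,q)\subseteq\mathcal R_{\omega(\cdot)}(p,q)$.*
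2. *If $p=q(\cdot\mid S)$ and $\omega$ is nondecreasing in $t$ with supremum $\bar\omega$, then $\mathcal R_{\omega(\cdot)}(p,q)=\mathcal C_{\bar\omega}(p,q)$.*

*Proof.* See Appendix A.7. ∎

Consider any continuous loss of the output law, measuring fidelity, diversity or both. By Theorems 4.2 and 4.3, its worst case under a schedule is at least its worst case under the constant strength $\omega(T)$. A continuous schedule attains its own time average. It is therefore never better in the worst case than constant guidance with the same average. When $\ell$ is bounded away from zero, this applies to the schedule of [7].

**Remark 4.4.** Once the finite sets $S_i$ are fixed, Euler's method for (2) converges. The finite-space constructions therefore also apply to DDIM with nearest-point decoding, provided that the grid is sufficiently fine and covers a sufficiently wide range of noise levels.

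## 5 Our Construction

### 5.1 Motivation: Why the Bound Is Hard to Attain

By (3), an outcome is filled to capacity only if the trajectories ending there have a negligible path integral. But $L_t$ must change from $0$ to $\log\ell$, so its gradient cannot be negligible everywhere. We must arrange for almost all sampled trajectories to avoid the cost of this change.

Our plan is to divide the latent space into many small cells and reveal the outcome in one cell at a time. Each cell is nearly emptied of sampled mass before it is revealed, and is refilled afterwards.

### 5.2 Three Steps

**Step 1: Sorting by resampling.** We describe emptying and refilling as a finite Markov chain. Each move resamples between a few blocks in proportion to their capacities. With $m$ cells, a fixed list of moves gives the ordered filling law with error at most $3Z/\sqrt m$ (Appendix A.2).

**Step 2: Resampling by anisotropic noise.** A suitable matrix-valued noise schedule turns the guided ODE into Hamilton's equations for the potential $-\log(p_t^\omega q_t^{1-\omega})$, while revealing arbitrarily little information. Unused coordinates of the initial noise supply fresh momenta. This implements the chain (Appendix A.3).

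**Step 3: Removal of anisotropy.** Store a scalar in the variance of $N$ coordinates. If these coordinates carry noise of variance $\psi(t)$, then as $N\to\infty$ the scalar carries noise of variance $\psi(t)^2$. Iterating produces high powers of $1+t$. Sums of such powers approximate every increasing covariance path, up to a time change, within an arbitrarily short interval of noise levels (Appendix A.4). A guidance schedule is effectively constant on that interval, which explains Theorem 4.3.

## 6 Examples

### 6.1 Ten Modes

Jiang and Ma [7] study ten equally weighted points on a circle, four of which have twice the conditional likelihood of the others. For these weights, (4) gives the following ranges over all geometries, rounded to three decimals.

| $\omega$ | Mass of one favored mode | Total mass of the six other modes |
|---|---|---|
| 3 | $[0,\ 0.292]$ | $[0,\ 0.219]$ |
| 5 | $[0,\ 0.595]$ | $[0,\ 0.112]$ |
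| 7 | $[0,\ 1]$ | $[0,\ 0.057]$ |
| 9 | $[0,\ 1]$ | $[0,\ 0.029]$ |

Suppression of the six disfavored modes is universal. The balance among the favored modes depends on the geometry.

### 6.2 A Rare Mode

Take two modes, $p_1=10^{-6}$, $q_1=10^{-9}$ and $\omega=3$. Then $\mathrm{KL}(p\|q)<10^{-5}$, but $z_1=1$. Deterministic CFG can therefore select the rare mode with any probability between approximately $3\times10^{-6}$ and $1$.

The stochastic sampler behaves differently. By [11, Lemma 1], $L$ along the guided reverse SDE is a time-changed Brownian motion with drift $\omega-\frac12$. Hence $e^{-(2\omega-1)L}$ is a bounded martingale. Together with support recovery [11], this gives $\sum_i\hat r_i(q_i/p_i)^{2\omega-1}=1$. The rare mode then has probability approximately $5\times10^{-6}$ for every choice of the sets $S_1,S_2$.

For any fixed $\omega>1$, the choice $p_1=\delta$ and $q_1=\delta^{\omega/(\omega-1)}$ also has $z_1=1$. Thus the deterministic sampler can have $\operatorname{TV}(\hat r,p)\to1$ while $\mathrm{KL}(p\|q)\to0$. No dimension-free bound in terms of this divergence can show that guidance has a small effect.

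## 7 Conclusion

We have characterized the output laws of deterministic CFG across lossless representations of the data. The unnormalized product bounds the output, and every probability measure below it can be approximated. Any stronger guarantee for constant CFG must use the geometry of the representation. The same is true of any guarantee that a continuous schedule improves on the constant strengths it passes through.

**Limitations and Future Work.** Our latent spaces are deliberately constructed and have very large dimension, for which we give no bound. We do not claim that trained autoencoders resemble them. The results assume exact scores, and for general schedules we prove only an inclusion. It remains open to determine the range in a fixed dimension and the full range of a nonmonotone schedule.

## Appendix A. Proofs of Main Results

We first collect estimates for the standard sampler. We then carry out the three steps of Section 5 and deduce the theorems. We write $\|\cdot\|_1$ for the total mass norm and $\Rightarrow$ for weak convergence.

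We repeatedly use the following consequence of Gronwall's inequality.

**ODE stability.** Let $b^N,b$ be vector fields on a compact time interval, measurable in time and locally Lipschitz in space. Suppose that $b$ has linear growth and is locally Lipschitz, both uniformly in time. Suppose also that $\int\sup_{|x|\le R}|b^N-b|\,dt\to0$ for every $R$. Then solutions from convergent initial points converge. Consequently, weak convergence of the initial laws implies weak convergence of the final laws.

### A.1 Estimates for the Standard Sampler

**Lemma A.1.** *Let $p,q$ be compactly supported in $\mathbb R^n$ and let $\omega$ be admissible. There is a constant $C$, depending only on $\Lambda$ and on the supremum and variation of $\omega$, with the following properties.*

*(a) For all $t\ge0$, $\hat r_t\le Cp_t$. For nondecreasing $\omega$ this holds with $C=\Lambda^{\sup\omega-1}$. For constant $\omega$, also $\hat r_0\le\ell^\omega q$.*

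*(b) For $t>0$, $\|\hat r_t-q_t\|_1^2\le C\|p_t-q_t\|_1$.*

*(c) The limit $X_0$ exists almost surely, and $\mathbb E|X_t-X_0|\le C\sqrt{nt}$.*

*(d) For fixed $n$, $\Lambda$ and schedule, $\hat r_0$ is weakly continuous in $(p,q)$ among admissible pairs supported in a fixed compact set.*

*Proof.* We repeat the calculation of [7] to fix the constants. Let $H_t=\log(\hat r_t/q_t)$. The heat and continuity equations give the following derivatives along (1):
$$
\frac{dH}{dt}=\frac\omega2\big(\Delta L+\nabla L\cdot\nabla\log q_t\big),\qquad
\frac{dL}{dt}=\frac12\big(\Delta L+\nabla L\cdot\nabla\log q_t+(1-\omega)|\nabla L|^2\big).
$$
Thus $\frac{dH}{dt}=\omega\frac{dL}{dt}+\frac12\omega(\omega-1)|\nabla L|^2$. In the variables of (2), all three densities tend to the standard Gaussian density as $s\to0$. Hence $H,L\to0$ along each trajectory as $t\to\infty$. Integration by parts yields
$$
H_t(X_t)\le\omega(t)L_t(X_t)+\int_{(t,\infty)}L_\tau(X_\tau)\,d\omega(\tau).
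\tag{5}
$$

Admissibility gives $L\le\log\Lambda$ and $L\,d\omega\le\log\Lambda\,|d\omega|$. This proves the first two claims of (a) for $t>0$. For constant $\omega$, (5) and Jensen's inequality give $\hat r_t\le(p_t/q_t)^\omega q_t\le(\ell^\omega q)*\gamma_t$.

Admissibility also gives $L\le|e^L-1|$ and $L\,d\omega\le\Lambda|e^L-1|\,|d\omega|$. For $\tau\ge t$, part (a) implies
$$
\mathbb E|e^{L_\tau(X_\tau)}-1|\le C\|p_\tau-q_\tau\|_1\le C\|p_t-q_t\|_1 .
$$
Taking expectations in (5) therefore bounds $\mathrm{KL}(\hat r_t\|q_t)$ by $C\|p_t-q_t\|_1$. Pinsker's inequality proves (b).

By (a), $\mathbb E|\dot X_t|\le C\int(|\nabla p_t|+|\nabla q_t|)\le C\sqrt{n/t}$. Integration proves (c). Passing to weak limits then proves (a) at $t=0$.

Finally, weak convergence of compactly supported data makes the fields in (2) converge locally uniformly. ODE stability gives convergence of $\hat r_t$ for each $t>0$. The uniform estimate (c) gives (d). ∎

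### A.2 Sorting by Resampling

Fix $m$. A *leaf* is a pair $(j,i)$ with $j\le m$ and $i\le K$. It has label $i$, $p$-mass $p_i/m$ and $q$-mass $q_i/m$. *Cell* $j$ consists of the leaves with first index $j$.

A closed cell is a single *block*. In an open cell, each leaf is a block. The capacity of a block $B$ is $z_B=p(B)^\omega q(B)^{1-\omega}$. It equals $1/m$ for a closed cell and $z_i/m$ for a leaf with label $i$.

Initially all cells are closed, and a particle is uniform among them. There are two moves.

- **Open** a cell. If the particle is in it, redraw the particle among its leaves in proportion to capacity.
- **Mix** two blocks. If the particle is in either, redraw it between them in proportion to capacity.

**Lemma A.2.** *There is a finite list of moves, depending only on $m$ and $K$, that opens every cell and leaves the label law within $3Z/\sqrt m$ of $\operatorname{fill}(p,q,\omega)$ in $\|\cdot\|_1$. Throughout, each block has probability at most its capacity.*

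*Proof.* Arrange the blocks as consecutive intervals starting at $0$, with lengths equal to their capacities. Spread each block's probability uniformly over its interval. This defines a density $\rho$ on $[0,\infty)$, initially $\mathbf 1_{[0,1]}$. Blocks of capacity zero carry no mass and do not affect the estimates.

**Step 1: The moves.** Open the rightmost cell and lay out its leaves in label order. For $i=1,\dots,K$, move the new leaf with label $i$ to the left, past all closed cells and all leaves with larger labels. To pass a neighbor, mix the two blocks and then exchange their intervals. The exchange does not alter $\rho$, because $\rho$ is constant on their union after mixing. Repeat until every cell is open.

At the end the leaves are sorted, and label $i$ occupies $[\sum_{k<i}z_k,\sum_{k\le i}z_k]$. It therefore suffices to bound $\|\rho-\mathbf 1_{[0,1]}\|_1$.

**Step 2: The first moment.** Each move averages $\rho$ over an interval. For an opening, this interval consists of the rightmost cell and an empty interval of length $(Z-1)/m$. Hence $\rho$ remains nonincreasing and at most one.

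Let $F=\int x\rho(x)\,dx$. Averaging densities $\rho'\ge\rho''$ on adjacent intervals of lengths $\alpha,\beta$ increases $F$ by
$$
\tfrac12\alpha\beta(\rho'-\rho'')=\tfrac12\beta(\alpha+\beta)\,d,
$$
where $d\ge0$ is the increase of the density on the right interval.

During one leaf's trip, these increases $d$ sum to at most one, and $\alpha+\beta\le2Z/m$. A leaf of length $\beta$ therefore contributes at most $\beta Z/m$. The leaves have total length $Z$, and each opening contributes at most $Z/(2m^2)$. Thus
$$
F-\tfrac12\le\frac{3Z^2}{2m}.
$$

**Step 3: The error.** Put $\eta=\int_1^\infty\rho=\int_0^1(1-\rho)$. Since $0\le\rho\le1$,
$$
F-\tfrac12=\int_1^\infty(x-1)\rho\,dx+\int_0^1(1-x)(1-\rho)\,dx\ge\eta^2 .
$$
Hence $\|\rho-\mathbf 1_{[0,1]}\|_1=2\eta\le3Z/\sqrt m$. ∎

### A.3 Resampling by Anisotropic Noise

A *window model* consists of two objects:

- laws $\mu_1,\dots,\mu_K$, each a finite mixture of possibly degenerate Gaussians;
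- a continuous, piecewise $C^1$ path $\Sigma(t)\succ0$, $0\le t\le1$, with $\dot\Sigma\succeq0$.

Set $\mu_{i,t}=\mu_i*\mathcal N(0,\Sigma(t))$, $p_t=\sum_ip_i\mu_{i,t}$ and $q_t=\sum_iq_i\mu_{i,t}$. The sampler of the model runs from $t=1$ to $t=0$:
$$
\dot X_t=-\tfrac12\dot\Sigma(t)\big(\omega\nabla\log p_t+(1-\omega)\nabla\log q_t\big)(X_t),\qquad X_1\sim q_1 .
\tag{6}
$$
Its vector field has linear growth.

Let $w_t$ be the probability vector with entries $w_{i,t}=\mu_{i,t}/\sum_k\mu_{k,t}$. Define
$$
\mathsf{Out}=\mathbb E\,w_0(X_0),\qquad
\mathsf{Amb}=\sum_i\int(1-w_{i,0})\,d\mu_{i,0},\qquad
\mathsf{Leak}=\sum_i\int\Big\|w_1-\frac{\mathbf 1}K\Big\|_1d\mu_{i,1}.
$$
These measure the output labels, their ambiguity at the end, and their visibility at the start. We have $\mathsf{Leak}=\sum_i\|\mu_{i,1}-K^{-1}\sum_k\mu_{k,1}\|_1$, so $\|p_1-q_1\|_1\le\mathsf{Leak}$. The *defect* of the model is
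$$
\sup_{\theta\in\Theta}\|\mathsf{Out}-\operatorname{fill}(\theta)\|_1+\mathsf{Amb}+\mathsf{Leak}.
$$

It has two elementary properties.

**(P1)** The defect is unchanged by an invertible affine change of variables. It is also unchanged by appending independent standard Gaussian coordinates whose covariance is constant in time.

**(P2)** In a fixed dimension, suppose that $\mu_i^N\Rightarrow\mu_i$, $\Sigma^N\to\Sigma$ uniformly, and $\dot\Sigma^N\to\dot\Sigma$ in $L^1$. Then the defects converge. The same holds if time-dependent guidance weights also converge boundedly almost everywhere.

For (P2), the smoothed densities and their gradients converge locally uniformly, so ODE stability applies. This argument remains valid along convergent sequences in $\Theta$, and compactness makes the convergence uniform. The same observation applies to our later uses of ODE stability. In particular, we may always make the $\mu_i$ finitely supported at an arbitrarily small cost.

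**Lemma A.3.** *There are window models of arbitrarily small defect.*

*Proof.* **Step 1: Moving coordinates.** Let $\tau$ increase in the sampling direction. Choose a piecewise constant matrix $A(\tau)$, write $A_\pm=(A\pm A^\top)/2$, and assume $A_+\succeq0$. Define
$$
G'=AG,\qquad G(0)=I,\qquad \Sigma=(G^\top G)^{-1}.
$$
Then $\Sigma'=-2G^{-1}A_+G^{-\top}\preceq0$. Reversing and rescaling $\tau$ gives a valid covariance path.

In the coordinates $W=GX$, the noise is standard and a data atom $a$ has center $c_a=Ga$. Let $\bar c(W)$ be $\omega$ times the posterior mean of the center under $p$, plus $1-\omega$ times that under $q$. The guided score in $X$ is $G^\top(\bar c-W)$. Substitution in (6) gives
$$
c_a'=Ac_a,\qquad W'=A_-W+A_+\bar c(W).
\tag{7}
$$

Let $E$ have orthonormal basis $\{e_j,e_{ji}:j\le m,\ i\le K\}$. The ambient space is $E$ together with finitely many auxiliary spaces, chosen below. For a large $R$, let $\mu_i$ be uniform on the $m$ initial centers
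$$
c_{ji}=R^{-1}(e_j+e_{ji}).
$$
All centers will remain in $E$. Write $y$ for the $E$-component of $W$. Let $P,Q$ be the current unit-covariance Gaussian mixtures on $E$, with weights $p_i/m$ and $q_i/m$. Put $\Psi=P^\omega Q^{1-\omega}$. It is positive and integrable, and $\nabla\log\Psi=\bar c-y$.

**Step 2: Two operations.** Let $V\subset E$ be a subspace with orthogonal projection $\Pi_V$.

To *stretch* $V$, use $A=\Pi_V$ for time $2\log R$. This multiplies the $V$-components of the centers by $R^2$. It changes only the $V$-component of $W$.

For the second operation, take a previously unused auxiliary copy of $V$, with coordinate $v$. This coordinate is standard Gaussian and independent of the current $y$. On these two copies of $V$, use
$$
A=\begin{pmatrix}\delta I&2I\\0&\delta^{-1}I\end{pmatrix},
\qquad
A_+=\begin{pmatrix}\delta I&I\\I&\delta^{-1}I\end{pmatrix}\succeq0,
$$
and let $A$ vanish elsewhere. Equation (7) becomes
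$$
c_a'=\delta\,\Pi_Vc_a,\qquad y'=v+\delta\,\Pi_V\bar c,\qquad v'=\Pi_V(\bar c-y).
$$
As $\delta\to0$, the centers freeze and the equations converge to
$$
y'=v,\qquad v'=\Pi_V\nabla\log\Psi(y).
\tag{8}
$$
Running (8) for time $h$ is one exact Hamiltonian Monte Carlo step.

**Step 3: Convergence to resampling.** By *resampling along $V$* we mean keeping $y^\perp=y-\Pi_Vy$ and redrawing $\Pi_Vy$ from the conditional density $\Psi(\cdot\mid y^\perp)$. Each Hamiltonian step preserves this conditional law, by conservation of energy and volume.

The Hessian of $\log\Psi$ is $-I$ plus a linear combination of two posterior covariances of finitely many centers. Its norm is therefore bounded by some $M_0$, uniformly on $\Theta$. Choose $h^2M_0\le1$. The variational equation for (8) gives
$$
\Big\|\frac{\partial y(h)}{\partial v(0)}-hI\Big\|\le h(\sinh1-1)<\frac h2 .
$$
Thus $v(0)\mapsto\Pi_Vy(h)$ is a diffeomorphism of $V$. The step has an everywhere positive transition density, jointly continuous in its arguments and in $\theta$.

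A Markov kernel with an everywhere positive density with respect to its invariant probability converges in total variation from every starting point [21, Theorem 1 and Corollary 1]. The distance after $k$ steps is nonincreasing in $k$. It is continuous in $(\theta,y)$ by Scheffé's lemma. Dini's theorem makes the convergence uniform on compact sets. Finitely many Hamiltonian steps therefore approximate resampling, uniformly over $\Theta$ and over any tight family of input laws.

**Step 4: The ideal program.** For now, allow exact resampling. Put $b_B=e_j$ when $B$ is closed cell $j$, and $b_B=e_j+e_{ji}$ when $B$ is leaf $(j,i)$ of an open cell.

First stretch $\operatorname{span}\{e_j\}$ and resample along $E$. Then implement the moves of Lemma A.2 as follows.

- To open cell $j$, stretch $V=\operatorname{span}\{e_{ji}:i\le K\}$ and resample along $V$.
- To mix $B$ and $B'$, resample along $V=\operatorname{span}\{b_B-b_{B'}\}$.

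At each resampling, every center in $B$ is within $1/R$ of $Rb_B$. The current vectors $b_B$ are linearly independent. Modulo $V$, the blocks involved in the move coincide, and no other blocks coincide.

Let $\pi_B$ be the probability of block $B$ in the finite chain just after the move. We claim that, as $R\to\infty$,
$$
\Big\|\operatorname{Law}(y)-\sum_B\pi_B\,\mathcal N(Rb_B,I)\Big\|_1\longrightarrow0
\tag{9}
$$
uniformly on $\Theta$.

Let $\varphi_B$ be $\mathcal N(Rb_B,I)$ conditioned on both its $V$- and $V^\perp$-displacements having norm at most $\sqrt R$. For large $R$, these laws have disjoint supports. Their $V^\perp$-marginals agree for the blocks involved in the move and otherwise have disjoint supports.

The function $(x,x')\mapsto x^\omega(x')^{1-\omega}$ is homogeneous of degree one and Lipschitz on $0\le x\le\Lambda x'$. Hence $\Psi^*=\sum_Bz_B\varphi_B$ satisfies $\|\Psi-\Psi^*\|_1\to0$.

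The density $f=\sum_B\pi_B\varphi_B$ is fixed by resampling with respect to $\Psi^*$, and $f\le\Psi^*$ by Lemma A.2. Using bars for $V^\perp$-marginals, resampling $f$ with respect to $\Psi$ changes it by at most
$$
\int\overline{\Psi^*}\,\big\|\Psi(\cdot\mid y^\perp)-\Psi^*(\cdot\mid y^\perp)\big\|_1\,dy^\perp
\le\|\Psi-\Psi^*\|_1+\|\overline\Psi-\overline{\Psi^*}\|_1\longrightarrow0 .
$$
Resampling depends only on the $V^\perp$-marginal of its input, and stretching $V$ does not change that marginal. By induction, the actual marginal is within $o(1)$ of $\bar f$. At the first resampling this is automatic, since $V=E$. This proves (9).

**Step 5: Choice of parameters.** At the end, the centers of distinct leaves are at distance at least $R$. At the start, all centers are within $\sqrt2/R$ of zero. Thus $\mathsf{Amb},\mathsf{Leak}\to0$, and by (9), $\mathsf{Out}$ converges to the label law of Lemma A.2.

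Choose $m$ large, and then $R$ large. The finitely many input laws of the ideal program depend continuously on $\theta$, so they form a tight family. Use Step 3 to replace each resampling by finitely many Hamiltonian steps. Finally choose $\delta>0$ small in Step 2, using ODE stability in the coordinates $W$. The resulting window model has arbitrarily small defect. ∎

### A.4 Removal of Anisotropy

From now on we also treat a *scheduled case*. In this case $\Theta$ is a single triple $(p,q,\omega_*)$, and the final sampler must use an admissible schedule that is continuous at $t=1$, with $\omega(1)=\omega_*$. The target remains $\operatorname{fill}(p,q,\omega_*)$.

**Lemma A.4.** *There are window models of arbitrarily small defect with finitely supported $\mu_i$ and $\Sigma(t)=(1+t)I$. This also holds in the scheduled case.*

*Proof.* Start with Lemma A.3 for constant guidance. Each of the following steps changes the defect by an arbitrarily small amount.

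**Step 1: Sums of powers.** By (P2), assume that $\Sigma$ is piecewise linear, with successive increments $D_1,\dots,D_k\succeq0$. For constant guidance, its time parameterization does not matter.

Let $u(t)=(1+t)/2$ and let $M$ be a power of two. Define
$$
u_l=u^{M^l},\qquad \Sigma^M(t)=\Sigma(0)+\sum_{l=1}^ku_l(t)D_l .
$$
Parameterize this path by $\tau=\sum_lu_l\in[o(1),k]$, extending it constantly down to $\tau=0$.

Since $u_{l+1}=u_l^M$, every limit point of $(u_1,\dots,u_k)$ as $M\to\infty$ has the form $(1,\dots,1,x,0,\dots,0)$. Hence
$$
u_l(\tau)\to\min\{1,(\tau-l+1)_+\}.
$$
The derivatives $du_l/d\tau$ are nonnegative and sum to at most one. It follows that they converge in $L^1$ to $\mathbf 1_{[l-1,l]}$. Thus $\Sigma^M$ converges to the polygonal path in the sense of (P2).

For fixed $\tau>0$ we have $u^M\ge\tau/k$, so the corresponding time $t$ tends to one. In the scheduled case, the guidance weights therefore converge boundedly to $\omega_*$. By (P2), we may use the actual schedule from this point on.

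**Step 2: Diagonal noise.** Decompose the matrices $D_l$ into rank-one terms:
$$
\Sigma^M(t)=\Sigma(0)+\sum_{\alpha=1}^Ju(t)^{n_\alpha}g_\alpha g_\alpha^\top,\qquad g_\alpha\in\mathbb R^n .
$$
Each $n_\alpha$ is a power of two. Append $J$ coordinates as in (P1), and replace $g_\alpha$ by $(g_\alpha,\delta e_\alpha)$. Also add the terms $u(t)gg^\top$ for the $n$ vectors $g=(\delta e_j,0)$. By (P2), the cost tends to zero with $\delta$.

These $n+J$ vectors form a basis. Absorb the constant covariance $\Sigma(0)\oplus I$ into the laws $\mu_i$. In the new basis, the noise is diagonal, and each entry is $u(t)^{2^j}$ for some integer $j\ge0$.

**Step 3: Halving an exponent.** Suppose that the first coordinate has noise variance $\psi(t)^2$, where $\psi=u^{2^{j-1}}$ and $j\ge1$. Make the data finitely supported. After a translation, every atom $(a,a')$ has first coordinate $a\ge0$.

Replace this coordinate by $x\in\mathbb R^N$, with noise $\psi(t)I_N$. Put $\delta=\sqrt{2/N}$. Replace the atom by the component in which $x\sim\mathcal N(0,\delta aI_N)$ and the other coordinates equal $a'$. Consider the statistic
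$$
\xi=\frac{|x|^2/N-\psi(t)}{\delta}.
$$
We compare its law, likelihood and velocity with those of the old coordinate as $N\to\infty$.

*Law.* Under the component $a$ at time $t$,
$$
\xi\overset d=a+(\psi+\delta a)\frac{\chi_N^2-N}{\sqrt{2N}}\ \Rightarrow\ \mathcal N(a,\psi^2).
$$

*Likelihood.* Put $\kappa=(\psi+\delta\xi)/(\psi+\delta a)$. Up to a term independent of $a$, the log-density of $x$ is
$$
-\delta^{-2}(\kappa-1-\log\kappa)\ \longrightarrow\ -\frac{(\xi-a)^2}{2\psi^2}.
$$

*Velocity.* The probability flow of this component is $\dot x=\dot\psi\,x/(2(\psi+\delta a))$. Along it,
$$
\dot\xi=\dot\psi\,\frac{\xi-a}{\psi+\delta a}\ \longrightarrow\ \frac{\dot\psi}{\psi}(\xi-a).
$$
The limit is the probability flow velocity of $\mathcal N(a,\psi^2)$. The last two limits are locally uniform in $\xi$, uniformly in $t$.

The velocity in (6) is a combination of the component velocities. Its coefficients are $\omega$ times the $p$-posterior weights plus $1-\omega$ times the $q$-posterior weights, and they sum to one. Therefore $\xi$ and the unchanged coordinates satisfy a closed ODE, whose field converges locally uniformly to the old field.

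The functions $w_0,w_1$ depend only on these variables and also converge locally uniformly. ODE stability and convergence of the component laws show that $\mathsf{Out}$, $\mathsf{Amb}$ and $\mathsf{Leak}$ all converge.

**Step 4: Iteration.** Apply Step 3 to every coordinate of maximal exponent, and repeat. Each round consists of finitely many replacements and halves the maximal exponent, so the procedure terminates. Choose the successive errors to have an arbitrarily small sum. The final noise is $u(t)I$. Rescale by $\sqrt2$ and use (P2) once more to make the data finitely supported. ∎

### A.5 Proof of Theorem 4.1 (Ordered Filling)

We prove the scheduled case at the same time. Take a model from Lemma A.4 with defect at most $\eta\le1$, and denote its sampler by $X$.

Choose uniform measures $\nu_i^N$ on pairwise disjoint finite sets, with $\nu_i^N\Rightarrow\mu_{i,0}$. Independent empirical measures have these properties almost surely. Let $X^N$ be the standard sampler for
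$$
p^N=\sum_ip_i\nu_i^N,\qquad q^N=\sum_iq_i\nu_i^N .
$$
Below, $C$ denotes constants obtained from Lemma A.1. They are uniform on $\Theta$ and **independent of the model and its dimension**.

**Step 1: High noise.** Since $\Sigma(t)=(1+t)I$, we have $\nu_i^N*\gamma_t\to\mu_{i,t}$ for $t>0$. The convergence holds in $L^1$ and locally uniformly together with gradients. Lemma A.1(b) gives
$$
\limsup_N\|\operatorname{Law}(X_1^N)-q_1^N\|_1\le C\sqrt{\mathsf{Leak}}\le C\sqrt\eta .
$$

**Step 2: The window.** Fix $t\in(0,1)$. A flow does not increase total variation, so replacing the law at time one by $q_1^N$ costs at most the quantity in Step 1. ODE stability on $[t,1]$ then yields
$$
\limsup_N\|\mathbb Ew_0(X_t^N)-\mathbb Ew_0(X_t)\|_1\le C\sqrt\eta .
$$
The function $w_0$ is Lipschitz, because the $\mu_i$ are finitely supported. The dimension is fixed, so Lemma A.1(c) lets us send $t\to0$. We obtain
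$$
\limsup_N\|\mathbb Ew_0(X_0^N)-\mathsf{Out}\|_1\le C\sqrt\eta .
$$

**Step 3: Decoding.** By Lemma A.1(a), $X_0^N$ lies in one of the finite sets. Let $I$ be its label, with law $\hat r^N$. The same lemma gives
$$
\|\hat r^N-\mathbb Ew_0(X_0^N)\|_1\le2\,\mathbb E\big[1-w_{I,0}(X_0^N)\big]\le C\sum_i\int(1-w_{i,0})\,d\nu_i^N .
$$
The right side tends to $C\,\mathsf{Amb}\le C\eta$. Altogether,
$$
\limsup_N\ \sup_\Theta\|\hat r^N-\operatorname{fill}\|_1\le C\sqrt\eta .
$$
Choose $\eta$ small and then $N$ large. ∎

### A.6 Proof of Theorem 4.2 (Exact Range)

**Step 1: Necessity.** In a lossless latent space with decoder $\mathcal D$, the likelihood ratio of the encoded laws is $\ell\circ\mathcal D$. Apply Lemma A.1(a) and decode to obtain $\hat r\le\ell^\omega q$. The set $\mathcal C_\omega$ is closed in total variation, so $\mathcal R_\omega\subseteq\mathcal C_\omega$.

**Step 2: Reduction to finitely many modes.** Let $r\in\mathcal C_\omega$ and write $r=f\ell^\omega q$ with $0\le f\le1$. Attach to a data point $x$ a random bit $\beta$, equal to one with probability $f(x)$. The likelihood ratio of the pair $(x,\beta)$ is still $\ell(x)$.

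Fix $\delta>0$. Divide the pairs into the modes
$$
\{\beta=1,\ k\delta\le\ell(x)<(k+1)\delta\},\qquad 0\le k\le\Lambda/\delta,
$$
followed by the mode $\{\beta=0\}$. Discard modes of zero $q$-mass.

On each mode with $\beta=1$, the function $\ell^\omega$ varies by at most $\omega\Lambda^{\omega-1}\delta$. Since $\int f\ell^\omega dq=1$, the capacities of these modes sum to at least $1-\omega\Lambda^{\omega-1}\delta$.

Given $\varepsilon>0$, choose $\delta$ small. Theorem 4.1 then gives disjoint finite sets for which CFG selects a mode with $\beta=1$ with probability greater than $1-\varepsilon$.

**Step 3: Lossless encoding.** Let $\iota$ be a bounded measurable injection of the data space into Euclidean space, such as the coordinatewise arctangent. Encode $x$ as
$$
(U,\ \kappa\,\iota(x)),
$$
where $U$ is uniform on the finite set assigned to the mode of $(x,\beta)$. On discarded modes, choose $U$ arbitrarily among these sets. This encoder is lossless for every $\kappa>0$.

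As $\kappa\to0$, the encoded laws converge weakly to those of Step 2 with zero coordinates appended. The variable $U$ has finite range. Hence Lemma A.1(d) shows that, for small $\kappa$, the output still has $\beta=1$ with probability greater than $1-\varepsilon$.

By Lemma A.1(a), the decoded part of the output with $\beta=1$ is bounded by $f\ell^\omega q=r$. Thus $\hat r$ and $r$ have a common submeasure of mass greater than $1-\varepsilon$. Therefore $\operatorname{TV}(\hat r,r)<\varepsilon$. ∎

### A.7 Proof of Theorem 4.3 (Time-Dependent Guidance)

For part 1, multiplying the latent space by $\sqrt T$ multiplies all noise times by $T$. We may therefore assume $T=1$.

Given $r\in\mathcal C_{\omega(1)}$, split outcome $i$ into $(i,1)$ and $(i,0)$ in the proportions $r_i/z_i$ and $1-r_i/z_i$. Set the first proportion to zero when $z_i=0$, and discard pieces of zero $q$-mass. Splitting preserves the likelihood ratios, and hence admissibility.

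By homogeneity, $(i,1)$ has capacity $r_i$. Rank all these pieces first. Their capacities sum to one, so the ordered filling law decodes to $r$. The scheduled case of Appendix A.5 proves part 1.

For part 2, let $\pi=q(S)$. Lemma A.1(a) with $\Lambda=1/\pi$ gives $\hat r\le\pi^{1-\bar\omega}p$, which is the inequality defining $\mathcal C_{\bar\omega}$.

Conversely, choose continuity points $T_k\to\infty$, so that $\omega(T_k)\to\bar\omega$. For $r\in\mathcal C_{\bar\omega}$ and $0<\delta<1$, the law $(1-\delta)r+\delta p$ belongs to $\mathcal C_{\omega(T_k)}$ for all large $k$. Apply part 1 and let $\delta\to0$. ∎
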